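# The Price of Reducing Multi-class Crowdsourcing to Binary Votes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common way to label tasks with $K$ possible answers is to split each task into binary questions and settle each question by a weighted vote of the workers. Karger, Oh and Shah use $K-1$ threshold questions. Their redundancy bound carries a factor $K$ that appears neither in the known lower bound nor in their experiments. We ask how much redundancy such a reduction must cost, even when its questions and weights are chosen optimally for the crowd.

Let $q$ measure how well the crowd separates the two closest classes. Without a reduction, $O((1/q)\log(K/\varepsilon))$ answers per task give error $\varepsilon$. We show that, in the worst case, the best decision list costs an additional factor $\Theta(K^2)$. Up to logarithms, the best exactly decoded output code costs $K^2$ and the best decision tree costs $K$. Requiring all threshold votes to be correct is polynomially worse: it costs at least $K^{7/3}$, up to logarithms, under every ordering of the classes. In contrast, $O(K)$ questions suffice for a polylogarithmic cost if each question may ignore some classes. We also observe that the guarantee of Karger, Oh and Shah does not hold as stated for general confusion matrices.

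**Keywords:** Crowdsourcing, Multi-class Reductions, Margins, Discrete Geometry

## 1. INTRODUCTION

Binary crowdsourcing is well understood, so it is tempting to solve a multi-class problem as a sequence of binary ones. We are interested in what this costs. Consider the following scenarios.

**Scenario One.** Reviewers score submissions on a scale from 1 to $K$. For each $k$, a vote decides whether the true score exceeds $k$.

**Scenario Two.** Workers report which of $K$ directions an object faces. The system goes through the directions in turn and stops when a vote accepts one.

**Scenario Three.** Workers guess in which of $K$ regions a photograph was taken. Each vote divides the remaining regions into two groups and discards one.

Each of these votes pools several classes on one side. Even if the crowd can distinguish every two classes, a class may look almost like an average of classes on the other side. A weighted vote then needs many answers. The designer can respond by reordering or regrouping the classes, and we study how far this helps.

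**Model and problem formulation.** We use the Dawid–Skene model [6] as formulated in [11]. Tasks have independent true classes in $[K]=\{1,\dots,K\}$, where $K\ge3$. Each worker has a confusion matrix $\pi$, drawn independently from a distribution $\mathcal D$ that we call the *crowd*. On a task of class $k$ she answers $a$ with probability $\pi_{ka}$, independently of her other answers. Each task receives $\ell$ answers $A_1,\dots,A_\ell$ from distinct workers, and $\ell$ is the *redundancy*. Writing $\pi_k$ for the $k$-th row, we define the *quality* of the crowd as

$$q=\min_{k\ne k'}\ \mathbb E\big[\mathrm{TV}(\pi_k,\pi_{k'})^2\big].$$

This agrees with the parameter of [11] for $K=2$. It also agrees for the spammer-hammer crowd, in which a fraction $q$ of the workers are always right and the rest ignore the task.

A *question* is a pair $(S,T)$ of disjoint nonempty sets of classes. It is *full* if $S\cup T=[K]$. A *vote* on the question declares $S$ the winner if

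$$\sum_{j=1}^{\ell}w_j(A_j)>0,\tag{1}$$

and declares $T$ the winner otherwise. The weights $w_j:[K]\to\mathbb R$ are arbitrary. They may depend on the question, the crowd, the workers' matrices and the answers to other tasks.

A *reduction* is a set of questions such that every two classes lie on opposite sides of some question. Each vote eliminates the classes on its losing side, so at most one class survives. The survivor is the estimate, and having no survivor counts as an error. Thus a task is labeled correctly exactly when every vote involving its class is correct. We write $P_{\rm err}$ for the error probability under the uniform prior, and compare five families of reductions.

* **Thresholds:** $(\{1,\dots,k\},\{k+1,\dots,K\})$ for $k<K$, after any reordering of the classes.
* **Lists:** $(\{k\},\{k+1,\dots,K\})$ for $k<K$, after any reordering.
* **Codes:** any number of full questions.
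* **Trees:** a full question, followed by a tree on each side that has more than one class.
* **Sparse reductions:** any reduction with at most $16K$ questions.

The analysis in [11] asks all threshold votes to be correct. The estimator there stops at the first threshold that is not exceeded, which makes it a list. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Prior work.** Redundancy $\Omega((1/q)\log(1/\varepsilon))$ is necessary already for binary tasks [12]. For $K$ classes and a uniform prior, [11] states the upper bound $O((K/q_{\rm th})\log(K/\varepsilon))$. Here $q_{\rm th}=\min_k\mathbb E[(p_k^++p_k^--1)^2]$, and $p_k^+$ and $p_k^-$ are a worker's accuracies on the two sides of threshold $k$, averaged over the prior.

That statement needs a further hypothesis. Take $K=4$, and let every worker answer 1 on classes 1 and 2, and answer 4 on classes 3 and 4. The three values of $p_k^++p_k^--1$ are $2/3$, $1$ and $2/3$. So the hypotheses of Theorems 2.1 and 2.2 in [11] hold with $q_{\rm th}=4/9$, yet every estimator has error at least $1/2$.

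The proof in [11] treats the answers to a task as independent given its side of the threshold, whereas they share the same class. This objection does not apply to $K=2$ or to the spammer-hammer crowd. In general, a vote must separate the convex hulls of its two sides, a familiar principle in composite testing [10].

Later work avoids reductions. Zhang, Chen, Zhou and Jordan [17] estimate the full confusion matrices. Gao, Lu and Zhou [9] identify the optimal error exponent as the smallest pairwise Chernoff information. These results supply our benchmark, but do not say what a reduction loses against it.

In supervised learning, output codes go back to Dietterich and Bakiri [7], and codes that ignore some classes to Allwein, Schapire and Singer [1]; see also [13]. Daniely, Sabato and Shalev-Shwartz [5] compare reductions built from halfspaces and show that random trees and codes can perform badly. Their examples include classes on a circle and a class surrounded by others. Two of our constructions are quantitative versions of these examples.

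Trees with large margins are sought algorithmically in [15, 16]. The closest worst-case guarantee we know is that of Fleissner, Zarvandi and Ghoshdastidar [8] for axis-aligned trees. It loses a factor $K-1$ in margin, which corresponds to $K^2$ in redundancy. We know of no earlier determination of the loss for optimally chosen reductions with arbitrary weights.

**Summary of results.** For small $q$ and $\varepsilon$, the worst-case redundancy of the best reduction in each family, divided by $(1/q)\log(1/\varepsilon)$, lies between $c\,L(K)$ and $C\,U(K)$.

| Family | $L(K)$ | $U(K)$ |
|---|---|---|
| Thresholds | $K^{7/3}/\log^5K$ | $K^4$ |
| Lists | $K^2$ | $K^2$ |
| Codes | $K^2/\log^4K$ | $K^2$ |
| Trees | $K/\log^2K$ | $K\log K$ |
| Sparse reductions | $1$ | $\log^8K$ |

Up to logarithms, a factor $K$ is therefore attainable by trees, and it is unavoidable for any reduction that contains a full question. Lists and thresholds cannot attain it. We determine the exponent of $K$ in every row except the first.

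## 2. MAIN RESULT

We first describe how questions and weights are chosen, and then state the guarantees.

### 2.1 Task allocation

Any allocation will do, provided it is chosen independently of the true classes and the workers' matrices and gives each task $\ell$ distinct workers. We assume that the crowd and the workers' matrices are known. This strengthens the lower bounds. For the upper bounds, Section 2.3 explains why estimates suffice.

### 2.2 Inference algorithm

Represent class $k$ by the function $v_k:\pi\mapsto\pi_k$. Put $\kappa=1/\log K$ and $p=1+\kappa$, and give $\mathbb R^K$-valued functions of $\pi$ the norm

$$\|f\|=\big(\mathbb E\,\|f(\pi)\|_p^2\big)^{1/2}.$$

On $\mathbb R^K$ we have $\|x\|_p\le\|x\|_1\le e\|x\|_p$. Hence

$$\|v_k-v_{k'}\|\ge 2\sqrt q/e\qquad(k\neq k').\tag{2}$$

A linear functional of norm one has the form $g(f)=\mathbb E\sum_a g(\pi,a)f_a(\pi)$, where $\mathbb E\max_a g(\pi,a)^2\le1$.

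The *margin* of $(S,T)$ is the distance between the convex hulls of $\{v_k\}_{k\in S}$ and $\{v_k\}_{k\in T}$. By the separation theorem, the margin is at least $\delta>0$ exactly when some unit functional $g$ and some number $\tau$ satisfy

$$g(v_k)\ge\tau+\delta/2\ \ (k\in S),\qquad g(v_k)\le\tau-\delta/2\ \ (k\in T).\tag{3}$$

Let $\tilde g(\pi,\cdot)$ equal $g(\pi,\cdot)$ when $\max_a|g(\pi,a)|\le4/\delta$, and zero otherwise. A worker with matrix $\pi$ votes with the weights

$$w(a)=\tilde g(\pi,a)-\tau.\tag{4}$$

It remains to choose questions with large margins. For trees the rule is short.

1. Among the current classes, find two points $v_k,v_{k'}$ at maximum distance.
2. Take a unit functional $g$ with $g(v_k-v_{k'})=\|v_k-v_{k'}\|$.
3. Sort the current classes by $g$, cut at the widest gap, and recurse on both sides.

The other families are constructed in Section 3.2.

### 2.3 Performance

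**THEOREM 2.1.** *For every crowd of quality $q>0$ and every $\varepsilon\in(0,1/2)$, each of the five families contains a reduction whose votes (4) have error at most $\varepsilon$ on every class, provided that*

$$\ell\ \ge\ C\,\frac{U(K)}{q}\log\frac K\varepsilon .$$

**Optimality.** Asking all pairwise questions $(\{k\},\{k'\})$ needs only $O((1/q)\log(K/\varepsilon))$ answers, by (2) and Lemma 3.1 below. On the spammer-hammer crowd every method has $P_{\rm err}\ge(1-q)^\ell/2$, which gives the last lower bound in the table. The next theorem gives the other four.

**THEOREM 2.2.** *Let $K$ be sufficiently large, $0<q\le K^{-4}$ and $\varepsilon\le(4K)^{-6}$. For each of the families of thresholds, lists, codes and trees, there is a crowd of identical workers with quality at least $q$ and the following property. Any reduction in the family, with any weights, that achieves $P_{\rm err}\le\varepsilon$ has*

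$$\ell\ \ge\ c\,\frac{L(K)}{q}\log\frac1\varepsilon .$$

*The bound for trees holds for every reduction that contains a full question.*

These are worst-case statements. On the spammer-hammer crowd every question has margin at least $2\sqrt q/e$, so nothing polynomial in $K$ is lost. This is consistent with the weak dependence on $K$ in the experiment of [11].

**Dealing with unknown matrices.** Give each worker $N$ tasks of each class with known answers, and let $\hat\pi$ be her empirical matrix. Then $\mathbb E\|\hat\pi_k-\pi_k\|_1^2\le K/N$. Apply the construction to the distribution of $\hat\pi$, which is observable.

Distances between classes change by at most $2\sqrt{K/N}$, and the mean of each weight changes by at most $\sqrt{K/N}$. So $N=CK\,U(K)/q$ preserves Theorem 2.1 up to constants. This cost is paid once per worker and is negligible if she performs many more than $KN$ tasks. We do not try to minimize it.

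**Running time of algorithm.** Suppose $\mathcal D$ is supported on $m$ matrices. The functional in step 2 is given by the equality case of Hölder's inequality. All distances, and then the whole tree, can be computed with $O(mK^3)$ arithmetic operations.

## 3. PROOF OF MAIN RESULTS

Both theorems reduce to statements about $K$ points that are *separated*, meaning that their pairwise distances are at least one. Margins for such points are again distances between convex hulls.

### 3.1 Proof of Theorem 2.1

The first lemma turns a margin into a reliable vote.

**LEMMA 3.1.** *Under (3), the vote (4) errs with probability at most $e^{-\ell\delta^2/54}$ on each class in $S\cup T$.*

PROOF. Let $G=\max_a|g(\pi,a)|$. Truncation changes each $g(v_k)$ by at most $\mathbb E[G\,\mathbb I(G>4/\delta)]\le\delta/4$. Given the class, the terms of (1) are therefore independent, with a mean of the correct sign and of absolute value at least $\delta/4$. They have variance at most one and lie within $8/\delta$ of their mean. Bernstein's inequality bounds the error by

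$$\exp\Big(-\frac{\ell\delta^2/16}{2(1+2/3)}\Big)\le e^{-\ell\delta^2/54}.\qquad\square$$

For $1<p\le2$, the $\ell_p$ norm satisfies the uniform convexity inequality [4]

$$\Big\|\frac{x+y}2\Big\|^2+(p-1)\Big\|\frac{x-y}2\Big\|^2\le\frac{\|x\|^2+\|y\|^2}2.\tag{5}$$

Taking expectations shows that our norm satisfies it too.

**LEMMA 3.2.** *Consider $K$ separated points in a normed space that satisfies (5) with $p-1=\kappa=1/\log K$. Each family contains a reduction with at most $16K$ questions, all of margin at least $c/\sqrt{U(K)}$.*

By (2) and rescaling, we obtain questions with margins $\delta\ge c\sqrt{q/U(K)}$. Lemma 3.1 and a union bound give error at most $16Ke^{-\ell\delta^2/54}$ on each class. This proves Theorem 2.1.

### 3.2 Proof of Lemma 3.2

We identify classes with their points $v_1,\dots,v_K$, and begin with a consequence of (5). Suppose $\|y-o\|\le\|x-o\|=D$ with $D>0$, and let $g$ be a unit functional with $g(x-o)=D$. Then

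$$g(x)-g(y)\ \ge\ \frac{\kappa\|x-y\|^2}{4D}.\tag{6}$$

To see this, take $o=0$. By (5), the midpoint of $x$ and $y$ has norm at most $D-\kappa\|x-y\|^2/(8D)$. The value of $g$ at the midpoint is $(D+g(y))/2$, and (6) follows.

**Trees.** Let $x$ and $o$ attain the diameter $D$ of the current points, and take $g$ as above. The values of $g$ span an interval of length $D$, so some gap between consecutive values is at least $D/K$. By (6), the gap below $g(x)$ is at least $\kappa/(4D)$. The widest gap is at least the geometric mean of these two numbers, which is $\frac12\sqrt{\kappa/K}$. The same argument applies at every node.

**Codes.** Suppose $k$ and $k'$ are not yet on opposite sides of a question. Choose a unit functional with $g(v_k)-g(v_{k'})\ge1$. The $K$ values of $g$ have a gap of length at least $1/(K-1)$ between these two values. Add the full question that cuts at this gap. Each new question strictly refines the partition of the classes made by the earlier ones, so $K-1$ questions suffice.

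**Lists.** It is enough to find a point at distance at least $1/(K-1)$ from the hull of the others, since we can remove it and repeat. Let $\delta$ be the largest such distance. Then

$$v_k=\sum_{k'}P_{kk'}v_{k'}+e_k,\qquad\|e_k\|\le\delta,$$

for a stochastic matrix $P$ with zero diagonal.

Let $(X_t)$ be the Markov chain with transition matrix $P$. In a closed irreducible class, choose a state $k$ with stationary probability at least $1/K$. By Kac's formula, its mean return time is at most $K$. Hence, from some state $k'\ne k$, the hitting time $H$ of $k$ has mean at most $K-1$.

Start the chain at $k'$. The process $v_{X_t}+\sum_{i<t}e_{X_i}$ is a martingale with bounded increments. Optional stopping gives

$$1\le\|v_{k'}-v_k\|=\Big\|\mathbb E\sum_{i<H}e_{X_i}\Big\|\le(K-1)\delta .$$

**Thresholds.** Ball's plank theorem [3] implies that, for any $N$ unit vectors $z_i$ in a normed space, some functional of norm at most one has $|g(z_i)|\ge1/N$ for all $i$. Apply it to the $\binom K2$ normalized differences of the points. Sorting by $g$ gives an ordering in which every threshold has margin at least $2/K^2$.

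**Sparse reductions.** We apply (6) inside small clusters, using nested nets and the standard ball-growing technique [2]. Put $\lambda=1+\log_2K$ and $B=160\lambda/\kappa$.

Let $N_0$ consist of all the points. For $i\ge1$, let $N_i$ be a maximal subset of $N_{i-1}$ with pairwise distances at least $B^i$. Give each point of $N_{i-1}$ a parent in $N_i$ at distance less than $B^i$.

For a level $j\ge0$, put $j'=\max(j-2,0)$ and $\Delta_j=2B^{j+1}$. The *representative* of a class at level $j$ is its ancestor in $N_{j'}$, which lies within $2B^{j-2}$ of it. Two classes at a distance in $[B^j,B^{j+1})$ thus have representatives at a distance in $[B^j/2,\Delta_j]$. Let $V_j$ be the set of points of $N_{j'}$ that have another point of $N_{j'}$ within $\Delta_j$.

We cover $V_j$ by clusters as follows. Pick a remaining point $o$, and let $Z_r$ be the set of remaining points within $r\Delta_j$ of $o$. Take the least integer $r\ge0$ with $|Z_{r+1}|\le2|Z_r|$, so that $r\le\log_2K$. Record $Z_{r+1}$ as a cluster with center $o$, delete $Z_r$, and repeat.

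The clusters have radius at most $\lambda\Delta_j$ and total size at most $2|V_j|$. Any two points within $\Delta_j$ of each other share a cluster, namely the one recorded when the first of them is deleted.

For each cluster with center $o$ and each point $x$ in it, we form a question. The set $S$ consists of the classes represented by $x$. The set $T$ consists of the classes represented by points $y$ of the cluster with

$$\|y-o\|\le\|x-o\|\quad\text{and}\quad\|x-y\|\ge B^j/2 .$$

We discard the question if $T$ is empty. Every pair of classes is opposed at the level that contains its distance, so these questions form a reduction. By (6), each margin is at least

$$\frac{\kappa(B^j/2)^2}{4\lambda\Delta_j}-4B^{j-2}=B^{j-2}\ge\frac{c}{\log^4K}.$$

Finally we count the questions. Points of $N_{j+2}$ are more than $2\Delta_j$ apart. So the points of $V_j\cap N_{j+2}$ have distinct neighbors in $N_{j'}\setminus N_{j+2}$, and $|V_j|\le2|N_{j'}\setminus N_{j+2}|$. A point of $N_i\setminus N_{i+1}$ is counted on the right only when $i-1\le j\le i+2$. Therefore $\sum_j|V_j|\le8K$, and there are at most $16K$ questions. $\square$

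### 3.3 Proof of Theorem 2.2

The hard crowds come from Euclidean configurations. We write $|x|$ for the Euclidean norm.

**LEMMA 3.3.** *For large $K$, each of the following properties holds for some separated points $x_1,\dots,x_K\in\mathbb R^d$ with $2^d\le K$ and $\sqrt d\,|x_k|\le K^2/16$.*

*(a) Every list has a question of margin at most $C/K$.*

*(b) Every full question has margin at most $C\log K/\sqrt K$.*

*(c) Every code has a question of margin at most $C\log^2K/K$.*

*(d) Every ordering has a threshold of margin at most $C(\log^2K/K)^{7/6}$.*

Given such points, let $y_1,\dots,y_M$ enumerate $\{-1,1\}^d$. Give every worker the matrix

$$\pi_{ka}=\frac{1+4\sqrt q\,\langle x_k,y_a\rangle}{M}\quad(a\le M),\qquad \pi_{ka}=0\quad(a>M).\tag{7}$$

The rows sum to one. Since $q\le K^{-4}$, the nonzero entries lie in $[\frac3{4M},\frac5{4M}]$. For every $x\in\mathbb R^d$,

$$\frac1M\sum_a\langle x,y_a\rangle^2\le|x|^2,\qquad\frac1M\sum_a|\langle x,y_a\rangle|\ge\frac{|x|}2,\tag{8}$$

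where the second bound is Khintchine's inequality. It shows that the crowd has quality at least $q$.

Suppose $(S,T)$ has Euclidean margin at most $\mu$. By the first bound in (8), there are mixtures $R$ of the rows in $S$ and $R'$ of the rows in $T$ such that

$$M\sum_a(R_a-R'_a)^2\le16q\mu^2.\tag{9}$$

**LEMMA 3.4.** *Under (7) and (9), every vote on $(S,T)$ with fixed weights errs with probability at least $(8K)^{-2}e^{-16\ell q\mu^2}$ on some class in $S\cup T$.*

PROOF. Define the linear function $W(P)=\sum_j\sum_aP_aw_j(a)$. Suppose first that $W((R+R')/2)\le0$. Choose $k\in S$ with $W(\pi_k)\le W(R)$, and put

$$Q=\pi_k+(R'-R)/2 .$$

Then $Q$ is a probability vector on $[M]$ with entries at least $1/(2M)$. It satisfies $W(Q)\le0$ and, by (9), $\chi^2(Q\|\pi_k)\le16q\mu^2$.

Draw the answers independently from $Q$. Let $Z_j=w_j(A_j)-\mathbb Ew_j(A_j)$ and $Z=\sum_jZ_j$. The lower bound on the entries of $Q$ gives $\max Z_j^2\le2M\,\mathbb EZ_j^2$. Expanding the fourth moment, we get $\mathbb EZ^4\le2K(\mathbb EZ^2)^2$.

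Hölder's inequality now gives $\mathbb E|Z|\ge(\mathbb EZ^2/2K)^{1/2}$. Since $Z$ is centered, Cauchy–Schwarz gives

$$\tfrac12\mathbb E|Z|\le\big(\mathbb EZ^2\cdot\mathbb P(Z\le0)\big)^{1/2}.$$

Hence $\mathbb P(Z\le0)\ge1/(8K)$, which also holds if $Z$ vanishes identically.

The event $E$ that $S$ loses the vote contains $\{Z\le0\}$. A second use of Cauchy–Schwarz gives

$$(8K)^{-2}\le Q^{\otimes\ell}(E)^2\le\pi_k^{\otimes\ell}(E)\,\big(1+\chi^2(Q\|\pi_k)\big)^\ell,$$

which is the claim.

If $W((R+R')/2)>0$, choose $k\in T$ with $W(\pi_k)\ge W(R')$ and put $Q=\pi_k+(R-R')/2$. Then $W(Q)>0$, and the same argument applies to $\{Z\ge0\}$. $\square$

The workers are identical, so the weights are independent of the task's class and answers, and we may condition on them. Each class has prior probability $1/K$. Hence

$$P_{\rm err}\ge(4K)^{-3}e^{-16\ell q\mu^2}.$$

For $\varepsilon\le(4K)^{-6}$, this forces $\ell\ge\log(1/\varepsilon)/(32q\mu^2)$. Substituting the four values of $\mu$ from Lemma 3.3 proves Theorem 2.2.

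### 3.4 Proof of Lemma 3.3, parts (a)–(c)

**Part (a).** Take a regular $K$-gon with unit sides. Each vertex is at distance $\sin(\pi/K)$ from the midpoint of its neighbors. This bounds the margin of the first question in any list.

The $K$ unit vectors that point to the vertices also sum to zero and satisfy (8), so they may serve as the $y_a$. Then (7) is a circulant matrix in which the correct answer is the most likely one, as in Scenario Two.

**Part (b).** We work on the unit sphere in $\mathbb R^3$, with total area normalized to one. A cap of Euclidean radius $r\le 2$ has area $r^2/4$. A *zone* of height $h$ is a set $\{x:\tau\le\langle u,x\rangle\le\tau+h\}$, where $|u|=1$ and $[\tau,\tau+h]\subset[-1,1]$. Its area is $h/2$.

Put $\rho=K^{-1/2}$. We find $K$ points at mutual distance at least $\rho$ that meet every zone of height $h=C\log K/K$. Take a Poisson process of intensity $K/2$, and keep those points that have no other point within $\rho$. This is Matérn's thinning.

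To analyze it, fix a maximal set of centers at mutual distance at least $\rho$, together with their Voronoi cells. Around each center draw the cap of radius $2\rho$. It has area $1/K$ and contains the $\rho$-neighborhood of the cell. By an area comparison, it meets at most 80 other such caps. So the cells can be colored with 81 colors in such a way that caps of the same color are disjoint.

Fix a set $Z$ of area $\alpha$. Some color class covers area at least $\alpha/81$ of $Z$. Suppose a cell meets $Z$ in area $\alpha'$. With probability $(K\alpha'/2)e^{-1/2}\ge K\alpha'/4$, its cap contains exactly one Poisson point and that point lies in the intersection. Such a point is kept. These events are independent within a color, so $Z$ contains no kept point with probability at most $e^{-K\alpha/324}$.

Now restrict $u$ to an $(h/8)$-net and $\tau$ to multiples of $h/8$. This gives $O(h^{-3})$ zones of height $h/2$, and every zone of height $h$ contains one of them. For large $C$, the kept points meet all these zones with probability more than $1/2$. By Markov's inequality, there are at most $K$ points with probability at least $1/2$. Fix an outcome with both properties.

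Fewer than $K$ caps of radius $\rho$ cannot cover the sphere, so we may add points, preserving the separation, until there are exactly $K$. A full question of margin greater than $h$ would leave an empty zone of height $h$. Scaling by $\sqrt K$ proves (b).

**Part (c).** Let $d=\lfloor\log_2K\rfloor$. Take $x_1=0$, let $x_2$ be a unit vector, and let the other points be independent standard Gaussian vectors. Any ball of radius one has Gaussian measure at most $2^{-d/2}/\Gamma(d/2+1)=o(K^{-2})$. With probability tending to one, the points are therefore separated and have norm at most $K$.

Put $h=C\log^2K/K$. Consider the slabs $\{\tau\le\langle u,x\rangle\le\tau+h/2\}$, where $u$ lies in an $h/(8K)$-net of the unit sphere, $\tau$ is a multiple of $h/8$, and $[\tau,\tau+h/2]\subset[-1,1]$. There are $e^{O(\log^2K)}$ of them, and each has Gaussian measure at least $h/10$. For large $C$, with high probability they all contain a point.

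It follows that, for every unit vector $u$, the values $\langle u,x_k\rangle$ meet every closed interval of length $h$ in $[-1,1]$. Every code has a full question that opposes $x_1$ and $x_2$. Both points project into $[-1,1]$, so that question has margin at most $h$. $\square$

### 3.5 Proof of Lemma 3.3, part (d)

The configuration is planar and has two parts. A very large polygon keeps the separating line from turning while it sweeps across the inner part. The inner part contains, for every direction, a nearly flat convex chain that the line must meet tangentially.

To make many chains share few points, we start from the grid that shows the Szemerédi–Trotter theorem [14] to be tight, an example due to Erdős. We spread its slopes with a projective map and then bend it slightly.

**The bent grid.** Let $s$ be a large integer, $n=s^3$ and $\beta=108/n^2$. For integers $n\le i\le2n$ and $1\le j\le3n$, put

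$$\xi_i=\frac n{i+1/s},\qquad p_{ij}=\Big(\xi_i,\ \frac j{i+1/s}+\beta\big(\xi_i-\tfrac34\big)^2\Big).$$

Call this set $X_0$. Consecutive values of $\xi_i$ differ by between $1/(5n)$ and $1/n$. So $X_0$ has at most $6n^2$ points, of norm at most 4 and at mutual distance at least $1/(5n)$.

Take a prime $b\in(s,2s]$ and an integer $z\in[0,sbn)$ not divisible by $b$. Write $z=sm-a$ with $1\le a\le s$, so that $1\le m\le bn$. Define

$$Y=\{p_{ij}:bj=ai+m\},\qquad\sigma=\frac z{sbn}.$$

Since $a$ and $b$ are coprime, the solutions $i$ form one residue class modulo $b$. For each such $i\in[n,2n]$, the corresponding $j$ lies in $[1,3n]$. Substitution shows that $Y$ lies on the parabola

$$y=\frac ab+\sigma\xi+\beta\big(\xi-\tfrac34\big)^2.$$

The abscissas of $Y$ have gaps at most $b/n\le2/s^2$, and they extend to within $O(s^{-2})$ of both $1/2$ and $1$. We call $\arctan\sigma$ the *angle* of the chain $Y$.

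Write $u(\theta)=(-\sin\theta,\cos\theta)$. We claim the following.

$(*)$ *If $\theta$ is within $9/n^2$ of the angle of $Y$, then any minimizer of $\langle u(\theta),\cdot\rangle$ on $Y$ is within $432s^{-10}$ of the convex hull of the other points of $Y$.*

Indeed, $0\le\sigma<1$, so $|\tan\theta-\sigma|\le27/n^2$. Along the parabola, $y-\xi\tan\theta$ is a convex quadratic with its minimum at

$$\xi=\frac34+\frac{\tan\theta-\sigma}{2\beta}\in\Big[\frac58,\frac78\Big].$$

A minimizer on $Y$ therefore has a neighbor in $Y$ on each side. Its vertical distance from their chord is at most $\beta(2/s^2)^2=432s^{-10}$. This proves $(*)$.

**Covering all directions.** The fractions $z/b$ are distinct and differ by at least $1/(4s^2)$. So the slopes $\sigma$ differ by at least $1/(4n^2)$, and the angles by at least $1/(8n^2)$. By Chebyshev's bound there are at least $cs/\log s$ primes in $(s,2s]$, and hence at least $cn^2/\log s$ chains. The angles within $1/n^2$ of the angle of some chain thus form a set of measure at least $c/\log s$.

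Fix $7n^2$ equally spaced angles. After a uniformly random rotation of $X_0$, any one of them lies within $1/n^2$ of a chain's angle with probability at least $c/\log s$. By a union bound, some choice of $J=\lceil C\log^2s\rceil$ rotations covers them all.

Translate the $J$ rotated copies along a line at spacing 9, and call their union $X$. It lies in a disc of radius $r=13J$ about the origin. Every angle is now within $2/n^2$ of the angle of some chain in $X$, and $(*)$ holds for all these chains.

**Freezing the direction.** Put $\omega=1/(4n^2)$. Add the vertices of a regular $n^2$-gon centered at the origin, with radius $r/\sin\omega$. Consider any ordering of all the points, and let $S_t$ be the set of the first $t$ points.

We may assume that every threshold has positive margin. Then there are unit vectors $u_t$ and numbers $\tau_t$ such that $\langle u_t,x\rangle<\tau_t$ on $S_t$ and $\langle u_t,x\rangle>\tau_t$ on the remaining points. Call $t$ *active* if both $S_t$ and its complement meet $X$. For active $t$ we have $|\tau_t|\le r$.

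Let $t<t'$ be active, and let $\varphi$ be the angle between $u_t$ and $u_{t'}$. If $\varphi>2\omega$, the unit vectors $w$ satisfying

$$\langle u_t,w\rangle<-\sin\omega,\qquad\langle u_{t'},w\rangle>\sin\omega$$

form an arc of length $\varphi-2\omega$. A polygon vertex in such a direction would belong to $S_t$ but not to $S_{t'}$, contradicting $S_t\subset S_{t'}$. Therefore

$$\varphi\le2\pi/n^2+2\omega\le7/n^2 .$$

Fix one active direction, and choose a chain $Y$ whose angle is within $2/n^2$ of it. Then $(*)$ applies to $Y$ at every active time.

Let $t$ be the first time that $S_t$ meets $Y$. This time is active, and the single point of $S_t\cap Y$ minimizes $\langle u_t,\cdot\rangle$ on $Y$. By $(*)$, threshold $t$ has margin at most $432s^{-10}$.

**Counting the points.** After scaling by $5n$, the points are separated and every ordering has a threshold of margin $O(s^{-7})$. There are at most $Cs^6\log^2s$ points. Choose the largest $s$ for which this number is at most $K$, so that $s^6\ge cK/\log^2K$.

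Add points at unit spacing on a ray beyond the polygon until there are $K$ in total. Any ordering of the larger set restricts to an ordering of the smaller one, and enlarging the sides of a question cannot increase its margin. All norms are $O(n^3J+K)=O(K^{3/2})$, as required. This proves (d). $\square$

## 4. CONCLUSIONS

We asked what it costs to aggregate multi-class answers through binary weighted votes. The worst-case factor is $\Theta(K^2)$ for lists. Up to logarithms, it is $K^2$ for exactly decoded codes and $K$ for trees. Each of these polynomial losses comes from a vote that must place every class on one side or the other. When questions may ignore classes, $O(K)$ of them achieve the optimal redundancy up to logarithms.

We have not determined the price of thresholds. It is polynomially larger than that of general codes, with an exponent between $7/3$ and $4$. Logarithmic gaps also remain for codes, trees and sparse reductions.

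Our lower bounds concern small $q$, weights that do not depend on the answers being voted on, and decoding that needs every relevant vote to be correct. Lists and trees are always decoded in this way. For codes and thresholds, decoders that tolerate wrong votes remain to be studied.

## 5. REFERENCES

[1] E. L. Allwein, R. E. Schapire, and Y. Singer. Reducing multiclass to binary: A unifying approach for margin classifiers. *J. Mach. Learn. Res.*, 1:113–141, 2000.

[2] B. Awerbuch and D. Peleg. Sparse partitions. In *Proc. IEEE FOCS*, 1990.

[3] K. Ball. The plank problem for symmetric bodies. *Invent. Math.*, 104:535–543, 1991.

[4] K. Ball, E. A. Carlen, and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 115:463–482, 1994.

[5] A. Daniely, S. Sabato, and S. Shalev-Shwartz. Multiclass learning approaches: A theoretical comparison with implications. In *Advances in Neural Information Processing Systems*, 2012.

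[6] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *J. R. Stat. Soc. Ser. C*, 28(1):20–28, 1979.

[7] T. G. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. *J. Artif. Intell. Res.*, 2:263–286, 1995.

[8] M. Fleissner, M. Zarvandi, and D. Ghoshdastidar. Explainable clustering of mixture models. arXiv:2411.01576.

[9] C. Gao, Y. Lu, and D. Zhou. Exact exponent in optimal rates for crowdsourcing. In *Proc. ICML*, 2016.

[10] A. Goldenshluger, A. Juditsky, and A. Nemirovski. Hypothesis testing by convex optimization. *Electron. J. Stat.*, 9(2), 2015.

[11] D. R. Karger, S. Oh, and D. Shah. Efficient crowdsourcing for multi-class labeling. In *Proc. ACM SIGMETRICS*, 2013.

[12] D. R. Karger, S. Oh, and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. *Oper. Res.*, 62(1):1–24, 2014.

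[13] I. Papageorgiou, S. Nomula, A. Ganesh, S. Jaggi, and P. Parag. Fundamental limits of distributed multiclass classification from simple binary decisions. arXiv:2607.19334.

[14] E. Szemerédi and W. T. Trotter. Extremal problems in discrete geometry. *Combinatorica*, 3:381–392, 1983.

[15] R. Tibshirani and T. Hastie. Margin trees for high-dimensional classification. *J. Mach. Learn. Res.*, 8:637–652, 2007.

[16] J.-B. Yang and I. W. Tsang. Hierarchical maximum margin learning for multi-class classification. arXiv:1202.3770.

[17] Y. Zhang, X. Chen, D. Zhou, and M. I. Jordan. Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. *J. Mach. Learn. Res.*, 17:1–44, 2016.
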